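# Growth, Entropy and the Power of Depth in Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The success of deep Q-learning has been attributed to rewards that are spatially sparse and piecewise constant. The supporting theory assumes that optimal Q-functions inherit these properties, and its bounds are exponential in the horizon $T$. We drop that assumption and determine when depth helps, for all dynamics assembled from finitely many volume-preserving analytic maps of a torus. The answer depends on the group $G$ that the maps generate. The minimax number of trajectories per reward cell equals the growth function of $G$, up to a polynomial in $T$. Hence the curse of the horizon disappears if and only if $G$ is virtually nilpotent. In that case a form of deep Q-learning with generic networks has polynomial sample complexity. Among these groups, depth gives an exponential advantage if and only if some element has positive entropy. For affine maps we sharpen the trichotomy: histograms learn in polynomial size, or nearly linear depth is necessary and sufficient, or no method learns from polynomially many trajectories.

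**Index Terms.** Deep Q-learning, sample complexity, depth separation, growth of groups, entropy.

## 1 Introduction

Many sequential decision problems are easy to describe. A vehicle has a few manoeuvres, the terrain has a few obstacles, and a reward is paid in a few regions. Some such problems are solved by a lookup table, some appear to need deep networks, and some defeat every method tried. A theory of deep Q-learning should tell these cases apart from the description of the problem.

### 1.1 Problem formulation

Lin, Li, Tang, Wang and Zhou [1] locate the answer in the reward. They observe that practical rewards are often supported on $s$ of the $N^d$ cubes of a partition and are constant on each. They argue that the Bellman equation passes this structure to the optimal Q-functions, which two hidden layers can then represent.

Their theorems take this inheritance as an assumption and do not track its cost over time. Their bounds contain a factor $(3\mu)^{T-1}$, where $1/\mu$ is the smallest action probability, and they ask for assumptions that would reduce it. They prove no regret lower bound for shallow methods. Three questions are therefore open for such rewards.

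◇ **Question 1.** What is the true dependence of the sample size on the horizon?

◇ **Question 2.** Do deep networks succeed whenever that dependence is polynomial?

◇ **Question 3.** For which dynamics is their depth indispensable?

### 1.2 Our contributions

We study environments in which each transition applies one map from a finite set $\Sigma$ of volume-preserving *moves*. Let $G$ be the group generated by $\Sigma$, and let $\beta(T)$ count the distinct compositions of $T$ moves.

- *The horizon factor is the growth function.* We prove an oracle inequality with the factor $T\sqrt{\beta(T)}$ and a lower bound that matches it up to a polynomial in $T$. The lower bound allows adaptive data collection.
- *Deep nets attain it up to a polynomial.* Fully connected ReLU nets learn with size and sample complexity polynomial in $s$, $T$, $\beta(T)$ and the inverse accuracy. They need not know the moves.
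- *Entropy decides whether depth is needed.* Positive entropy forces width $e^{\Omega(T/L)}$ at depth $L$, for a one-cube reward and uniformly distributed states. Under polynomial growth and zero entropy, histograms of size $e^{o(T)}$ suffice.

Together these give our main result, Theorem 7, which Theorem 8 sharpens for affine moves.

| Case | Group $G$ | Outcome |
|---|---|---|
| I | virtually nilpotent, all entropies zero | depth gains at most $e^{o(T)}$ |
| II | virtually nilpotent, some entropy positive | deep nets are polynomial; bounded depth is exponential |
| III | not virtually nilpotent | every method needs superpolynomially many trajectories per cell |

### 1.3 Organization

Section 2 reviews earlier work. Section 3 treats the sample size, Section 4 treats approximation, and Section 5 gives the classification. Section 6 concludes. All proofs are in the Appendix.

## 2 Related Work

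The exponential factor in [1] goes back to Murphy [2]. Polynomial bounds are known under a *concentrability* assumption, which bounds the density of every policy's state distribution relative to the data, together with closure under the Bellman operator [3]–[7]. Analyses of deep Q-learning adopt such assumptions [8], [9]. Without closure there are exponential lower bounds for specially built instances [10]–[12]. The estimator and the statistical argument in our Theorem 1 come from [4]–[6]. What we add is to derive both concentrability and closure from the dynamics, and to prove a matching lower bound for every set of moves. Counts of reachable states also govern agnostic policy search [13], and relations between action sequences have been used to guide exploration [14].

Telgarsky [15] separated depths by counting oscillations along lines, and we use his count. Dong et al. [16] constructed simple dynamics whose optimal policies have exponentially many pieces, and Zhu et al. [17] gave circuit analogues. Bu et al. [18] related depth to the topological entropy of interval maps. Safran [19] separated all adjacent depths in square loss under a specially constructed distribution. Cordiano et al. [20] give sufficient conditions for a value function to have finitely many affine pieces. These works provide examples or one-sided conditions. To our knowledge, none characterizes the dynamics for which depth reduces regret.

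Our network construction follows the idea of value iteration networks [21] and uses Yarotsky's multiplication nets [22]. The stability of histogram backups is due to Gordon [23].

## 3 Oracle Inequality and Growth

### 3.1 Setting

The state space is the torus $\mathbb T^d=[0,1)^d$, and $|E|$ is the volume of $E\subset\mathbb T^d$. Let $\Sigma$ be a finite set of real-analytic, volume-preserving diffeomorphisms of $\mathbb T^d$. We assume that it contains the identity and is closed under inversion. Write $\Sigma^T$ for the set of compositions of $T$ moves, and put
$$G=\bigcup_T\Sigma^T,\qquad \beta(T)=\#\Sigma^T.$$
A group is *virtually nilpotent* if it has a nilpotent subgroup of finite index. The *entropy* of $g\in G$ is its Kolmogorov–Sinai entropy with respect to volume.

The action set $\mathcal A$ is finite, with at least $\max\{2,\#\Sigma\}$ elements. At stage $t\le T$, action $a$ in state $x$ yields a reward $R_t$ of mean $r_t(x,a)$. It leads to $gx$ with probability $p_t(g\mid x,a)$, where $g\in\Sigma$.

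**Assumption 1.** For each $t$ there are at most $s$ disjoint axis-parallel boxes, $s\ge1$, such that all $r_t(\cdot,a)$ and $p_t(g\mid\cdot,a)$ are constant on each box and on the complement of their union. Along every possible path, from any stage and state, $\sum_t|R_t|\le1$.

This allows walls, random slips and noisy rewards. We call the environment *$(s,N)$-cubic* if its boxes are cubes of the partition into $N^d$ equal cubes, as in [1].

**Assumption 2.** The data are $m$ independent trajectories of a behavior policy. For a fixed $\kappa\ge1$ and all $t,a,E$,
$$\kappa^{-1}|E|\le \#\mathcal A\cdot P(S_t\in E,\ A_t=a)\le\kappa|E|.$$

This is a two-sided form of the positivity and distortion assumptions in [1]. All our lower bounds use a uniform initial state and state-independent transition probabilities. Uniformly random actions then give $\kappa=1$.

Define the Bellman operator
$$\mathcal T_tf(x,a)=r_t(x,a)+\sum_{g\in\Sigma}p_t(g\mid x,a)\max_{a'}f(gx,a').$$
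Then $Q^*_{T+1}=0$ and $Q_t^*=\mathcal T_tQ^*_{t+1}$. The *regret* of a policy $\pi$ is $E[V^*(S_1)-V_\pi(S_1)]$, where $V^*$ and $V_\pi$ are the optimal return and the return of $\pi$. For a learned policy we also average over the data. Constants $c,C>0$ may depend on $d,\Sigma,\#\mathcal A,\kappa$ and may change from line to line.

### 3.2 Oracle inequality

Let $\mathcal H_t$ and $\mathcal G_t$ be finite sets of functions bounded by $U\ge1$, and let $\mathcal H_{T+1}=\{0\}$. With $\mathbb E_m$ the empirical mean, put
$$\mathcal L_t(\psi;f)=\mathbb E_m\big(\psi(S_t,A_t)-R_t-\max_af(S_{t+1},a)\big)^2.$$
The estimator is
$$\hat f\in\arg\min_{f\in\prod_t\mathcal H_t}\ \max_t\Big[\mathcal L_t(f_t;f_{t+1})-\min_{\psi\in\mathcal G_t}\mathcal L_t(\psi;f_{t+1})\Big],\tag{1}$$
and the learned policy is greedy for $\hat f$. If $\mathcal G_t=\mathcal H_t$, the minimum is zero and (1) is exactly the backward least squares of [1].

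Let $\|\cdot\|_t$ be the $L^2$ norm under the data law of $(S_t,A_t)$. Set
$$\alpha_1=\min_f\max_t\|f_t-\mathcal T_tf_{t+1}\|_t^2,\qquad
\alpha_2=\max_t\max_{f\in\mathcal H_{t+1}}\min_{\psi\in\mathcal G_t}\|\psi-\mathcal T_tf\|_t^2,$$
and $\mathsf N=2T\max_t(\#\mathcal H_t+\#\mathcal G_t)$.

**Theorem 1.** *Under Assumptions 1 and 2, the regret of (1) is at most*
$$CT\sqrt{\beta(T)}\,\Big(\alpha_1+\alpha_2+\frac{U^2\log\mathsf N}{m}\Big)^{1/2}.$$

### 3.3 Sharpness

Let $m^*(s,N,T,\varepsilon)$ be the least sample size at which some algorithm, knowing $\Sigma,s,N$, has regret at most $\varepsilon$ in every $(s,N)$-cubic environment satisfying the assumptions. The *sample complexity per cell* is
$$M(T,\varepsilon)=\sup_{s,N}\ m^*(s,N,T,\varepsilon)/s.$$

**Theorem 2.** *For $0<\varepsilon\le1/6$,*
$$\frac{c\,\beta(T)}{\varepsilon^2}\ \le\ M(T,\varepsilon)\ \le\ \frac{CT^5\beta(T)}{\varepsilon^2}\log\frac{T\beta(T)}{\varepsilon},$$
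*where the lower bound assumes $\beta(T-1)\ge32$. The upper bound is attained by backward least squares. The lower bound holds even if the dynamics are known and the learner collects its trajectories adaptively.*

Gromov's theorem now settles the horizon question of [1] in this setting.

**Corollary 1.** *For fixed $\varepsilon\le1/6$, $M(T,\varepsilon)$ is bounded by a polynomial in $T$ if and only if $G$ is virtually nilpotent.*

## 4 Deep and Shallow Nets for Optimal Q-functions

### 4.1 Approximation by deep nets

A *network class of size $n$* consists of all fully connected ReLU nets with a given depth, width and number of bits per parameter, each at most $n$. The input is $x\in[0,1)^d$, and there is one output per action.

**Theorem 3.** *Let $0<\zeta<1/3$. There are network classes $\mathcal H$ and $\mathcal G$ of size $C(sT\beta(T)\log(1/\zeta))^C$, with outputs clipped to $[-1,1]$ and $[-2,2]$ respectively, such that the following hold in every environment satisfying Assumption 1.*

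*(a) Each $Q_t^*$ is within $\zeta$ of a member of $\mathcal H$ outside a set of volume $\zeta$.*

*(b) For every $f\in\mathcal H$, each $\mathcal T_tf$ is within $\zeta$ of a member of $\mathcal G$ outside a set of volume $\zeta$.*

*If the moves are affine, both depths are at most $CT$.*

The construction runs dynamic programming on a ball of the group. Action sequences that define the same map share a subnetwork.

### 4.2 Limitations of shallow nets

A deterministic policy has *oscillation at most $\ell$* if, for each action, the set of states where it takes that action at stage 1 meets every axis-parallel line in at most $\ell$ intervals.

**Theorem 4.** *Suppose some element of $G$ has positive entropy. There are $\varepsilon_0,c>0$ and $N$ such that, for every large $T$, some deterministic $(1,N)$-cubic environment has the following property: every policy of oscillation at most $e^{cT}$ has regret at least $\varepsilon_0$.*

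*In particular, consider the greedy policy of ReLU Q-nets with $L$ hidden layers, width $W$ and arbitrary real parameters, with ties broken in a fixed order. Its regret is at least $\varepsilon_0$ unless*
$$\#\mathcal A\cdot(W+1)^L>e^{cT}.$$

The bound holds for every training method and any amount of data. It also covers histograms and splines of subexponential size. Thus a one-cube reward need not lead to a Q-function, or even a good policy, that two hidden layers represent economically.

## 5 Power of Depth in Deep Q-learning

### 5.1 Learning schemes

By *deep Q-learning* we mean (1) with the classes of Theorem 3. Two classes are used because a Bellman backup enlarges a generic net by a constant factor. Requiring each hypothesis space to contain the backups of the next would compound this factor $T$ times.

**Theorem 5.** *Under Assumptions 1 and 2, for $\varepsilon\le1/3$, deep Q-learning has regret at most $\varepsilon$ with nets of size $n$ and $n/\varepsilon^2$ trajectories, where*
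$$n=C\big(sT\beta(T)\log(1/\varepsilon)\big)^C.$$

The algorithm uses $\Sigma$ only through the sizes of its nets.

By *histogram Q-learning* we mean backward least squares over the linear space of functions that, for each action, are constant on the cells of a cubic grid. Its cost depends on the local expansion
$$\lambda_T(x)=\max_{u\in\Sigma^T}\|Du(x)\|,$$
where $\|\cdot\|$ is the Euclidean operator norm.

**Theorem 6.** *Let $\varepsilon\le1$, and let $\Lambda\ge1$ satisfy $|\{\lambda_T>\Lambda\}|\le\varepsilon/(8\kappa)$. Under Assumptions 1 and 2, histogram Q-learning has regret at most $\varepsilon$ with at most $C(sT\beta(T)\Lambda/\varepsilon)^C$ cells and trajectories.*

### 5.2 The classification

**Theorem 7 (main result).** *Every set of moves falls into exactly one of three cases.*

*(I) $G$ is virtually nilpotent and all its elements have zero entropy. Then, for each fixed $\varepsilon$, histogram Q-learning reaches regret $\varepsilon$ with $s^Ce^{o(T)}$ cells and trajectories.*

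*(II) $G$ is virtually nilpotent and some element has positive entropy. Then there are one-cube environments in which nets of depth $L$ need width $e^{\Omega(T/L)}-1$ to get below a fixed regret.*

*(III) $G$ is not virtually nilpotent. Then, for every $\varepsilon\le1/6$, no polynomial in $T$ bounds $M(T,\varepsilon)$.*

*In cases I and II, deep Q-learning reaches regret $\varepsilon$ with size and sample complexity polynomial in $s$, $T$ and $1/\varepsilon$.*

The lower bound in case III uses rewards with many small cubes. For *affine* moves $x\mapsto Mx+b$, with $M\in GL_d(\mathbb Z)$ and arbitrary $b\in\mathbb T^d$, one box is enough. Let $\Gamma$ be the group of linear parts.

**Theorem 8.** *Let the moves be affine.*

*(a) Case I holds if and only if all eigenvalues of all elements of $\Gamma$ have modulus one. Histogram Q-learning is then polynomial in $s$, $T$ and $1/\varepsilon$.*

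*(b) In case III, no polynomial in $T$ bounds the number of trajectories needed for regret $1/4$. This holds with known deterministic dynamics, adaptive data collection, and a noiseless reward equal to the indicator of one box. If $\Gamma$ itself is not virtually nilpotent, $e^{cT}$ trajectories are needed for all large $T$.*

For affine moves in case II, depth $O(T)$ therefore suffices at polynomial width, and depth $\Omega(T/\log T)$ is necessary.

### 5.3 Examples

Continuous-state gridworlds and mazes use translations. A racetrack uses the moves $(x,v)\mapsto(x+v+a,\ v+a)$. All eigenvalues equal one, so these belong to case I for arbitrary step sizes.

Now let $M=\begin{pmatrix}2&1\\1&1\end{pmatrix}$. The moves $\{\mathrm{id},M,M^{-1}\}$ describe a chaotic system that can be run, paused or reversed. They belong to case II. Adding one translation of infinite order and its inverse, however small, puts the system in case III.

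The same class of rewards is allowed in all these examples.

## 6 Conclusion

◇ **Answer to Question 1.** The number of trajectories per reward cell is $\beta(T)/\varepsilon^2$, up to a polynomial in $T$ and a logarithm. It is polynomial in $T$ exactly for virtually nilpotent groups.

◇ **Answer to Question 2.** Yes. Generic deep nets then learn with polynomial size and sample complexity.

◇ **Answer to Question 3.** Among those groups, depth brings an exponential gain exactly when some element has positive entropy.

The results have limits. The dimension is fixed, and the moves are finitely many and preserve volume. The lower bounds are worst cases over environments that may vary with time. Theorem 5 concerns the estimator (1), and we do not know whether plain backward least squares over generic nets has the same guarantee. As in [1], we do not address the cost of optimization.

## Appendix: Proofs

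We use the following published results.

**(F1)** A finitely generated group has polynomial growth if and only if it is virtually nilpotent [24]. In that case $\beta(T)\asymp T^D$ for an integer $D$ [25].

**(F2)** A finitely generated subgroup of $GL_d(\mathbb Z)$ is virtually nilpotent or has exponential growth [26].

**(F3)** In a nilpotent group generated by $g_1,\dots,g_r$, every word of length at most $T$ equals a product of at most $C$ powers $g_i^n$ with $|n|\le T$. Here $C$ depends only on $r$ and the nilpotency class [27, Appendix C].

**(F4)** The entropy of a $C^2$ volume-preserving diffeomorphism of a compact manifold is the integral of the sum of its positive Lyapunov exponents [28]. For an affine map of the torus it is $\sum_i\log^+|\lambda_i|$, where the $\lambda_i$ are the eigenvalues of the linear part.

### A. Proof of Theorem 1

Under any policy, $S_t=uS_1$ for some $u\in\Sigma^{t-1}$. The density of $S_1$ is at most $\kappa$, so
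$$P_\pi(S_t\in E)\le\sum_{u\in\Sigma^{t-1}}P(S_1\in u^{-1}E)\le\kappa\beta(t-1)|E|.\tag{2}$$
Hence the law of $(S_t,A_t)$ under any policy has density at most $\kappa^2\#\mathcal A\,\beta(T)$ with respect to the data law.

For any sequence $f$ and policy $\pi$, telescoping gives
$$\sum_tE_\pi(\mathcal T_tf_{t+1}-f_t)(S_t,A_t)\ \ge\ EV_\pi(S_1)-E\max_af_1(S_1,a),$$
with equality if $\pi$ is greedy for $f$. Put $e_t(f)=\|f_t-\mathcal T_tf_{t+1}\|_t^2$. Apply the display to an optimal policy and to the greedy policy, and subtract. By Cauchy–Schwarz, the greedy policy has regret at most
$$CT\big(\beta(T)\max_te_t(f)\big)^{1/2}.\tag{3}$$

Fix $t$, $f\in\mathcal H_{t+1}$ and $\psi\in\mathcal H_t\cup\mathcal G_t$. Let $Y=R_t+\max_af(S_{t+1},a)$ and $\psi^*=\mathcal T_tf$, and put $Z=(\psi-Y)^2-(\psi^*-Y)^2$. Then
$$EZ=\|\psi-\psi^*\|_t^2,\qquad |Z|\le21U^2,\qquad EZ^2\le49U^2EZ.$$
By Bernstein's inequality and a union bound, with probability at least $1-e^{-z}$ all these variables satisfy
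$$|\mathbb E_mZ-EZ|\le\tfrac12EZ+\eta,\qquad\eta=CU^2(\log\mathsf N+z)/m.$$
On this event the bracket in (1) lies between $\frac12e_t(f)-\frac32\alpha_2-2\eta$ and $\frac32e_t(f)+2\eta$. Therefore
$$\max_te_t(\hat f)\le3\alpha_1+3\alpha_2+8\eta.$$
Integrate over $z$, and apply (3) and Jensen's inequality. ∎

### B. Proof of Theorem 2 and Corollary 1

*Upper bound.* We may assume $s\le N^d$. Fix $\zeta\in(0,1/2)$. Consider the Bellman operators of $(s,N)$-cubic stages whose mean rewards and transition vectors lie in fixed $\zeta$-nets of $[-1,1]$ and of the simplex.

If $s/N^d\le\zeta$, keep only the operators with no exceptional cubes. Otherwise the cubes can be chosen in at most $(eN^d/s)^s\le(e/\zeta)^s$ ways. Either way there are at most $(C/\zeta)^{Cs}$ operators.

Let $\mathcal H_t=\mathcal G_t$ consist of the images of $\mathcal H_{t+1}$ under these operators. Then $U=T$ and $\log\mathsf N\le CsT\log(1/\zeta)$. One of the operators matches the true parameters within $\zeta$ outside a set of volume $\zeta$. So $\alpha_2\le CT^2\zeta$, and backward selection gives $\alpha_1\le\alpha_2$. Apply Theorem 1 with $\zeta=c\varepsilon^2/(T^4\beta(T))$.

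*Lower bound.* Let each action apply a fixed move, with every move available. Write $\beta=\beta(T-1)$, $n=N^d$ and $\Delta=3\varepsilon\le1/2$. Give the cubes independent labels $\theta_i\sim\mathrm{Bernoulli}(1/\beta)$. Rewards vanish before stage $T$. At stage $T$ the reward in cube $i$ is $\pm1$ with mean $\Delta\theta_i$.

Distinct analytic maps agree only on a null set. So as $N\to\infty$, the $\beta$ points $ux$, $u\in\Sigma^{T-1}$, lie in distinct cubes for all $x$ outside a set of volume $o(1)$. The mean optimal return is therefore at least $(1-e^{-1}-o(1))\Delta$.

Consider any adaptive learner. Let $m_i$ count its trajectories whose stage-$T$ state lies in cube $i$. For its output policy $\hat\pi$, put
$$z_i=(n/\beta)\,P_{\hat\pi}(S_T\in\text{cube }i).$$
By (2) with $\kappa=1$, we have $0\le z_i\le1$. Also $\sum_iz_i=n/\beta$ and $\sum_im_i=m$. The mean return of $\hat\pi$ is $(\Delta/n)\sum_iE[z_i\mid\theta_i=1]$.

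Fix $i$. Let $P_0,P_1$ be the laws of the learner's transcript given $\theta_i=0,1$. A reward from cube $i$ contributes divergence $-\frac12\log(1-\Delta^2)\le\Delta^2$. By the chain rule and convexity, $\mathrm{KL}(P_0\|P_1)\le\Delta^2E_0m_i$. Hence
$$E_1z_i\le2E_0z_i+2\int(\sqrt{dP_1}-\sqrt{dP_0})^2\le2E_0z_i+2\Delta^2E_0m_i.$$
Since $P(\theta_i=0)\ge1/2$, we have $E_0\le2E$ on nonnegative variables. Summing over $i$ bounds the mean return by
$$4\Delta\big(1/\beta+\Delta^2m/n\big).$$
This is at most $\Delta/4$ when $\beta\ge32$ and $m\le n/(32\Delta^2)$.

Let $s=\lceil2n/\beta\rceil$. With probability $1-o(1)$ at most $s$ labels equal one, and the regret never exceeds $\Delta$. Since $1-e^{-1}-1/4>1/3$, for large $N$ some $(s,N)$-cubic environment has regret above $\varepsilon$. Thus $m^*/s\ge\beta/(600\varepsilon^2)$. Finally, $\beta\ge\beta(T)/\#\Sigma$.

Corollary 1 follows from (F1). ∎

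### C. Proofs of Theorems 3 and 5

Let $\sigma$ be the ReLU. A *face* is a coordinate hyperplane bounding the unit cube or one of the boxes. We use two building blocks with a small tolerance $\delta$.

*Move block.* A move $g$ lifts to an analytic map of $\mathbb R^d$. On $[0,1]^d$, its truncated Chebyshev series approximates it within $\delta/2$. This polynomial has degree $O(\log(1/\delta))$ and monomial coefficients at most $\delta^{-C}$.

A product of two bounded numbers can be computed within $\eta$ by a net of size $O(\log(1/\eta))$ with bounded parameters [22]. So a net of depth and width $C\log^C(1/\delta)$ computes the lift within $\delta$. One further layer subtracts the integer parts, using $O(1)$ ramps of width $\delta$.

The resulting net $\tilde g$ satisfies
$$|\tilde g(y')-g(y)|\le C|y'-y|+\delta$$
for $y,y'$ in the cube, provided $g(y)$ is farther than $C|y'-y|+2\delta$ from every face. For affine $g$, constant depth and width suffice.

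*Backup block.* Its inputs are a state $y$ and numbers $v_g\in[-1,1]$. Its outputs are the numbers $r_t(y,a)+\sum_gp_t(g\mid y,a)v_g$ and their maximum over $a$.

At distance more than $\delta$ from the faces, the indicator of a box equals $\sigma(\sum_i\tau_i(y_i)-d+1)$ for suitable trapezoids $\tau_i$. The indicator of the complement is one minus the sum of the box indicators. For $\chi\in\{0,1\}$ and $|z|\le2$,
$$\chi z=\sigma(z-2+4\chi)-2\chi.$$
Also $\max(z,z')=z+\sigma(z'-z)$. So a net of constant depth and width $O(s)$ computes the block exactly at such states.

*Proof of Theorem 3(a).* Create a node $(k,u)$ for each $0\le k\le T-t$ and $u\in\Sigma^k$. For $k\ge1$, choose one factorization $u=gu'$ with $u'\in\Sigma^{k-1}$. Approximate $ux$ by applying $\tilde g$ to the state held at $(k-1,u')$.

Then apply backup blocks in decreasing order of $k$. Node $(k,u)$ uses the parameters of stage $t+k$ and receives $v_g$ from node $(k+1,gu)$. At the last level, $v_g=0$. Values are carried between layers by $z=\sigma(z)-\sigma(-z)$.

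For a suitable $C_1$, suppose every $ux$, $u\in\Sigma^T$, is farther than $C_1^{T+1}\delta$ from all faces. By induction the state error at level $k$ is at most $C_1^k\delta$. Each backup then uses the correct box, and the root outputs exactly $Q_t^*(x,\cdot)$.

The moves preserve volume, so the excluded states have volume at most $CsT\beta(T)C_1^T\delta$. This is at most $\zeta$ for some $\delta$ with $\log(1/\delta)\le C(T+\log(s/\zeta))$. There are at most $T\beta(T)$ nodes. Hence the depth $L$, the width $W$ and the logarithm of the parameter bound $B$ have the stated size. For affine moves, $L\le CT$.

On the cube, a net with these dimensions is Lipschitz in its input and in its parameters, with constant $K=(2BW)^{CL}$. Rounding the parameters to precision $\zeta/K$ proves (a).

*Proof of Theorem 3(b).* Use move blocks of tolerance $\delta'=c\zeta/(sK)$ to approximate $gx$ for each $g\in\Sigma$. Apply a copy of $f$ to each, maximize over actions, and apply one backup block of the same tolerance. Since $f$ is $K$-Lipschitz, the error is at most $\zeta/2$ outside a set of volume $\zeta$. The quantity $\log(1/\delta')$ has the stated polynomial size. Round the parameters as before. ∎

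*Proof of Theorem 5.* Let $f_t$ be given by (a), with exceptional set $E_t$. Then $|f_t-\mathcal T_tf_{t+1}|\le2\zeta$ outside $E_t\cup\bigcup_gg^{-1}E_{t+1}$. Thus $\alpha_1\le C\zeta$, and (b) gives $\alpha_2\le C\zeta$. A network class of size $n$ has log-cardinality $O(n^4)$. Apply Theorem 1 with $U=2$ and $\zeta=c\varepsilon^2/(T^2\beta(T))$. ∎

### D. Proof of Theorem 4

*An unpredictable bit.* Let $g=w_1\cdots w_l$, with $w_i\in\Sigma$, have positive entropy. The dyadic partitions increase to the Borel σ-algebra, so $g$ has positive entropy relative to one of them. By subadditivity, it has entropy $\theta l>0$ relative to $\{B,B^c\}$ for some dyadic cube $B$.

Extend $(w_i)$ periodically. For uniform $x$, put
$$X_n=1_B(w_1\cdots w_nx),\qquad D_n=X_n-X_{n-1}.$$
Since $X_{jl}=1_B(g^jx)$, the Shannon entropy satisfies $H(X_0,\dots,X_{T-1})\ge\theta T$.

Let $\mathcal P$ be the partition into $q^d$ equal cubes, where $q=\lfloor e^{\theta T/(4d)}\rfloor$. Then
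$$\theta T\le\theta T/4+\log2+\sum_{n=1}^{T-1}H(D_n\mid\mathcal P).$$
For large $T$, some $n<T$ has $H(D_n\mid\mathcal P)\ge\theta/2$. So for some sign $\xi\in\{\pm1\}$, the bit $Y=1\{D_n=\xi\}$ has $H(Y\mid\mathcal P)\ge\theta/4$. By Fano's inequality, any randomized guess of $Y$ from the cell of $x$ errs with probability at least some $\eta_0>0$ depending only on $\theta$.

*The environment.* Fix an action $a_0$, and charge $1/4$ for it at stage 1.

- If $\xi=1$, then $a_0$ applies $w_n$ and the other actions apply the identity.
- If $\xi=-1$, then $a_0$ applies the identity and the other actions apply $w_n$.

Afterwards, whatever the actions, the environment applies $w_{n-1},\dots,w_1$ and then stays put. At stage $T$ it pays $\frac121_B$.

The advantage of $a_0$ at stage 1 is $\xi D_n/2-1/4$. It equals $1/4$ when $Y=1$ and is at most $-1/4$ otherwise. So a policy that takes $a_0$ on the set $E$ has regret at least $\frac14P(1_E(x)\ne Y)$.

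*Policies of small oscillation.* Suppose the oscillation is at most $\ell$. Draw $y$ uniformly from the cell of $x$, and pass from $x$ to $y$ one coordinate at a time. Every intermediate point is uniform. On each axis-parallel line, at most $2\ell$ of the $q$ subintervals contain an endpoint of $E$ in their interior. Hence $P(1_E(x)\ne1_E(y))\le2d\ell/q$.

The bit $1_E(y)$ is a randomized guess from the cell of $x$. So the regret is at least $\frac14(\eta_0-2d\ell/q)$. For large $T$ this proves the first claim, with $\varepsilon_0=\eta_0/8$ and $c=\theta/(8d)$.

*Networks.* Along a line, each hidden layer splits each affine piece into at most $W+1$ pieces. The Q-nets of all actions are therefore simultaneously affine on at most $\#\mathcal A\,(W+1)^L$ intervals. On each of these, a given action is chosen on a subinterval. ∎

### E. Proof of Theorem 6

Let $h$ be the mesh. Define the population histograms by $\bar Q_{T+1}=0$ and
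$$\bar Q_t(y,a)=E\big[\mathcal T_t\bar Q_{t+1}(S_t,a)\ \big|\ S_t\in\text{cell of }y,\ A_t=a\big].$$

*Shadowing.* Fix $x$ with $\lambda_T(x)\le\Lambda$. For any sequence of moves $g_t$, put $x_1=x$ and $x_{t+1}=g_tx_t$. Call $(y_t)$ a *pseudo-orbit* if $y_1$ lies in the cell of $x$ and each $y_{t+1}$ lies in the cell of $g_ty_t$.

Work with lifts to $\mathbb R^d$, and let $z_t=y_t-x_t$. Then $|z_1|\le Ch$ and
$$z_{t+1}=Dg_t(x_t)z_t+O(h+|z_t|^2).$$
A product of consecutive matrices $Dg_t(x_t)$ equals $Du(x)Dv(x)^{-1}$ for some $u,v\in\Sigma^T$. Since $|\det Dv|=1$, its norm is at most $\Lambda^d$. If $h\le c(T\Lambda^d)^{-2}$, induction gives
$$|z_t|\le CT\Lambda^dh\le\sqrt h\qquad(t\le T).$$

*Bias.* Call $x$ *good* if $\lambda_T(x)\le\Lambda$ and every $ux$, $u\in\Sigma^T$, is farther than $\sqrt h$ from all faces. The second condition fails on volume at most $CsT\beta(T)\sqrt h$. Choose an integer $1/h$, of the polynomial size in the statement, so that this volume is at most $\varepsilon/(8\kappa)$ and the shadowing bound holds. Then $S_1$ is good with probability at least $1-\varepsilon/4$.

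For good $x$, we claim that $\bar Q_t(y_t,a)=Q_t^*(x_t,a)$ for all sequences of moves and all pseudo-orbits. Argue backward in $t$. Replacing $y_t$ by any point $y$ of its cell gives another pseudo-orbit of length $t$. So $y$ and $x_t$ have the same $r_t$ and $p_t$. Extending that pseudo-orbit by $gy$ gives $\bar Q_{t+1}(gy,\cdot)=Q^*_{t+1}(gx_t,\cdot)$. Hence $\mathcal T_t\bar Q_{t+1}(y,a)=Q_t^*(x_t,a)$ throughout the cell, which proves the claim.

In particular, $\bar Q_t=Q_t^*$ at every state reachable at stage $t$ from a good $x$.

*Estimation.* At each stage, each pair of a cell and an action has data probability at least $ch^d$. The targets $R_t+\max_a\bar Q_{t+1}(S_{t+1},a)$ are bounded by $T$. Take $m\ge C(T/(\varepsilon h))^C$. By the Chernoff and Hoeffding inequalities, with probability at least $1-\varepsilon/8$ every cell average of these targets is within $\varepsilon/(8T^2)$ of $\bar Q_t$.

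Averages and maxima do not increase uniform errors. So on this event the least squares estimates satisfy $\|\hat Q_t-\bar Q_t\|_\infty\le\varepsilon/(8T)$. From a good state, the greedy policy then loses at most $\varepsilon/4$. It never loses more than 2. The regret is at most
$$\varepsilon/4+2(\varepsilon/4+\varepsilon/8)=\varepsilon.\qquad∎$$

### F. Proof of Theorem 7

Zero entropy constrains one element of $G$ at a time. A policy, however, chooses its word after seeing the state. The following lemma controls all words simultaneously.

**Lemma 1.** *In case I, $\int\log\lambda_T(x)\,dx=o(T)$.*

*Proof.* Put $\phi(u,x)=\log\|Du(x)\|\ge0$ and $\Phi(u)=\int\phi(u,x)\,dx$. The chain rule gives $\phi(uv,x)\le\phi(u,vx)+\phi(v,x)$. Since $v$ preserves volume, $\Phi(uv)\le\Phi(u)+\Phi(v)$.

By (F4), the top Lyapunov exponent of each $g\in G$ vanishes almost everywhere. Bounded convergence gives $\Phi(g^n)=o(|n|)$.

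Take a nilpotent subgroup of finite index, with Schreier generators $g_1,\dots,g_r$. Each $u\in\Sigma^T$ is a coset representative times a word of length at most $T$ in these generators. By (F3) and subadditivity,
$$\max_{u\in\Sigma^T}\Phi(u)\le C+C\max_i\max_{|n|\le T}\Phi(g_i^n)=o(T).$$

Now fix $\eta>0$ and put $k=\lceil\eta T\rceil$. Choose a maximal family $u_j\in\Sigma^T$ for which the sets $\Sigma^ku_j$ are disjoint. By (F1), the family has at most $\beta(T+k)/\beta(k)\le C_\eta$ members. By maximality, the sets $\Sigma^{2k}u_j$ cover $\Sigma^T$. Therefore
$$\log\lambda_T(x)\le Ck+\sum_j\phi(u_j,x).$$
Integrating gives $\limsup_TT^{-1}\int\log\lambda_T\le C\eta$. Let $\eta\to0$. ∎

In case I, Lemma 1 and Markov's inequality allow $\Lambda=e^{o(T)}$ in Theorem 6. In cases I and II, $\beta$ is polynomial by (F1). This proves the claim in case I, and Theorem 5 gives the polynomial bounds for deep Q-learning. The lower bound in case II is Theorem 4. Case III is Corollary 1. ∎

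### G. Proof of Theorem 8

We begin with a standard observation.

**(U)** *If all eigenvalues in a subgroup of $GL_k(\mathbb Z)$ have modulus one, then a subgroup of finite index is unitriangular in some rational basis.*

Indeed, an element congruent to the identity modulo $2k+1$ has trace congruent to $k$ and of modulus at most $k$. Its trace is then $k$, so it is unipotent. Kolchin's theorem triangularizes this congruence subgroup.

*Part (a).* By (F4), all entropies vanish exactly when all eigenvalues have modulus one. In that situation (U) and Schreier rewriting show that the linear part of each $u\in\Sigma^T$ has norm at most $CT^{d-1}$.

The translation part of $u$ has the form $\sum_{g\in\Sigma}N_gb_g$. Here $b_g$ is the translation part of $g$, and $N_g$ is an integer matrix of norm at most $CT^d$. Thus $\beta$ is polynomial, and $G$ is virtually nilpotent by (F1). Apply Theorem 6 with $\Lambda=CT^{d-1}$.

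*Part (b): reduction to reachability.* Let each action apply a fixed move, with every move available. Cut the torus into $n$ equal slabs along one coordinate. Suppose each slab can be reached at stage $T$ from a set of volume at least $1/2$. Pay reward one at stage $T$ in a uniformly random slab.

Couple the learner with its run on the zero reward. That run visits the rewarded slab at stage $T$ with probability at most $m/n$, and its output policy has mean return $1/n$. So the mean regret is at least $1/2-(m+1)/n$. Regret $1/4$ therefore requires
$$m\ge n/4-1.\tag{4}$$

*Suppose $\Gamma$ is not virtually nilpotent.* By (F2), for some $i$ the $i$-th rows of the linear parts in $\Sigma^{T-1}$ take exponentially many values. These rows are primitive integer vectors. So for large $T$, at least $n\ge e^{cT}$ of them are pairwise linearly independent.

For uniform $x$, the corresponding coordinates $(ux)_i$ are uniform and pairwise independent. The number $Z$ of them that fall in a given slab of width $1/n$ has $EZ=1$ and $EZ^2\le2$. Hence $P(Z>0)\ge1/2$, and (4) applies.

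*Suppose $\Gamma$ is virtually nilpotent and $G$ is not.* We show that short words contain very dense sets of translations. Norms of vectors are now maximum norms.

**Lemma 2.** *Let $B$ be a linear map of a subspace of $\mathbb R^d$ into itself. Suppose $\|y\|\le\eta$ and $\|B^Jy\|\ge\rho>0$. For some coordinate $i$, every point of $[0,1]$ is within $C_B\eta$ of a sum $\sum_{j\le J}n_j(B^jy)_i$ with integers satisfying $|n_J|\le1/\rho$ and $\sum_{j<J}|n_j|\le C_BJ$.*

*Proof.* Choose $i$ so that $a_j=(B^jy)_i$ has $|a_J|\ge\rho$. Put $\mu_j=\max_{l\le j}|a_l|$. Then $\mu_{d-1}\le C_B\eta$. By Cayley–Hamilton, $\mu_j\le C_B\mu_{j-1}$ for $j\ge d$.

Subtract a multiple of $a_J$ from the target, leaving a remainder of modulus at most $\mu_J$. For $j=J-1,\dots,d-1$, subtract a multiple of a term attaining $\mu_j$, leaving a remainder of modulus at most $\mu_j$. Each of these later multipliers has modulus at most $C_B$. ∎

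*Step 1: an expanding module.* Let $K$ be the group of translations in $G$. By the formula for translation parts in (a), $K$ lies in a finitely generated abelian group, so it is finitely generated.

Some $M\in\Gamma$ has an eigenvalue off the unit circle on $K\otimes\mathbb Q$. Otherwise, by (U), a nilpotent subgroup of finite index in $\Gamma$ would act unitriangularly on $K\otimes\mathbb Q$ and trivially on the torsion of $K$. Its preimage in $G$ would be nilpotent, a contradiction.

Let $p$ be the minimal polynomial of that eigenvalue. Since $p(0)=\pm1$, it has a root $\lambda$ with $|\lambda|>1$. Choose $b\in K$ of infinite order with $p(M)b=0$.

Write $\mathrm{len}$ for word length in $\Sigma$. For an integer polynomial $P$, let $\|P\|_1$ be the sum of the moduli of its coefficients. Conjugation by an element with linear part $M$ acts on $K$ as $M$. So Horner's rule gives
$$\mathrm{len}(P(M)v)\le C\deg P+\|P\|_1\,\mathrm{len}(v)\qquad(v\in K).\tag{5}$$

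*Step 2: two uses of the pigeonhole principle.* Fix $q$ with $|\lambda|^q\ge2$. The $2^n$ polynomials $\sum_{j<n}\epsilon_jz^{qj}$, with $\epsilon_j\in\{0,1\}$, take distinct values at $\lambda$. Their nonzero differences are therefore coprime to $p$.

Fix $k\ge1$. From here on, constants may depend on $k$. At the roots of $p$ of modulus one, these polynomials have modulus at most $n$. So for a large $n_0\ge2$ there is a nonzero difference $\tau$ with
$$\|\tau\|_1\le n_0,\qquad |\tau(z)|\le n_0^{-k}\ \text{ at all such roots }z.$$

Next apply the pigeonhole principle in $\mathbb T^d$. For every large $n$, some nonzero difference $P$ gives a translation $v=P(M)b$ with a lift $\tilde v$ of norm $\delta\le C2^{-n/d}$. Since $P$ is coprime to $p$ and $b$ has infinite order, $\delta>0$. By (5), $\mathrm{len}(v)\le C\log(1/\delta)$.

The vector $p(M)\tilde v$ is integral and small, hence zero. So $\tilde v$ lies in $V=\ker p(M)\subset\mathbb R^d$. On $V$, the map $M$ is diagonalizable over $\mathbb C$, and $\tau(M)$ is invertible. Write $\tilde v=v_0+v_1$, where $v_0$ belongs to the eigenvalues of modulus one and $v_1$ to the others.

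*Step 3: dense translations.* Put $J=\lceil\log(1/\delta)/\log n_0\rceil$. Choose $k'$, independent of $\delta$, with $\|\tau(M)^J\|\le C\delta^{-k'}$. There are two possibilities.

If $\|v_1\|\le\delta^{k+k'}$, then $y=\tau(M)^J\tilde v$ has norm at most $C\delta^k$. Apply Lemma 2 on $V$ with $B=\tau(M)^{-1}$ and $\rho=\delta$. By (5), each $B^jy$ lifts a translation of length at most $C\delta^{-1}\log(1/\delta)$, and the last one lifts $v$. So for small $\delta$, the translations of length at most $\delta^{-2}$ are $C\delta^k$-dense in some coordinate.

If $\|v_1\|>\delta^{k+k'}$, then one of $B=M^{\pm1}$ satisfies $\|B^{J'}\tilde v\|\ge1$ for some $J'\le C\log(1/\delta)$. Apply Lemma 2 with $y=\tilde v$ and $\rho=1$. Each $B^jv$, $j\le J'$, has length at most $C\log(1/\delta)$. So the translations of length at most $C\log^2(1/\delta)$ are $C\delta$-dense in some coordinate.

Let $n\to\infty$. In either case we obtain arbitrarily large $T$ for which the translations in $\Sigma^{T-1}$ are $CT^{-k/2}$-dense in some coordinate. Each of $\lfloor cT^{k/2}\rfloor$ equal slabs is then reachable from every state. By (4), order $T^{k/2}$ trajectories are needed. Since $k$ was arbitrary, no polynomial bound holds. ∎

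## References

[1] S.-B. Lin, T. Li, S. Tang, Y. Wang, D.-X. Zhou, "Lifting the veil: Unlocking the power of depth in Q-learning," arXiv:2310.17915.

[2] S. A. Murphy, "A generalization error for Q-learning," *JMLR*, 2005.

[3] R. Munos, C. Szepesvári, "Finite-time bounds for fitted value iteration," *JMLR*, 2008.

[4] A. Antos, C. Szepesvári, R. Munos, "Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path," *Machine Learning*, 2008.

[5] J. Chen, N. Jiang, "Information-theoretic considerations in batch reinforcement learning," *ICML*, 2019.

[6] T. Xie, N. Jiang, "Q* approximation schemes for batch reinforcement learning: A theoretical comparison," *UAI*, 2020.

[7] "Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation," arXiv:2612.22753.

[8] J. Fan, Z. Wang, Y. Xie, Z. Yang, "A theoretical analysis of deep Q-learning," *L4DC*, 2020.

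[9] T. Nguyen-Tang, S. Gupta, H. Tran-The, S. Venkatesh, "Sample complexity of offline reinforcement learning with deep ReLU networks," arXiv:2103.06671.

[10] R. Wang, D. P. Foster, S. M. Kakade, "What are the statistical limits of offline RL with linear function approximation?" arXiv:2010.11895.

[11] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu, "Offline reinforcement learning: Fundamental barriers for value function approximation," *COLT*, 2022.

[12] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei, "Offline reinforcement learning: Role of state aggregation and trajectory data," arXiv:2403.17091.

[13] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro, "When is agnostic reinforcement learning statistically tractable?" *NeurIPS*, 2023.

[14] T. Johnstone, N. Grinsztajn, J. Ferret, P. Preux, "More efficient exploration with symbolic priors on action sequence equivalences," preprint, 2021.

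[15] M. Telgarsky, "Benefits of depth in neural networks," *COLT*, 2016.

[16] K. Dong et al., "On the expressivity of neural networks for deep reinforcement learning," arXiv:1910.05927.

[17] H. Zhu, B. Huang, S. Russell, "On representation complexity of model-based and model-free reinforcement learning," arXiv:2310.01706.

[18] K. Bu, Y. Zhang, Q. Luo, "Depth-width trade-offs for neural networks via topological entropy," preprint, 2020.

[19] I. Safran, "Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks," arXiv:2608.23877.

[20] F. Cordiano, K. He, B. De Schutter, "On the value function of infinite-horizon optimal control of piecewise affine systems," arXiv:2608.19530.

[21] A. Tamar, Y. Wu, G. Thomas, S. Levine, P. Abbeel, "Value iteration networks," *NeurIPS*, 2016.

[22] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, 2017.

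[23] G. J. Gordon, "Stable function approximation in dynamic programming," *ICML*, 1995.

[24] M. Gromov, "Groups of polynomial growth and expanding maps," *Publ. Math. IHÉS*, 1981.

[25] H. Bass, "The degree of polynomial growth of finitely generated nilpotent groups," *Proc. London Math. Soc.*, 1972.

[26] J. Tits, "Free subgroups in linear groups," *J. Algebra*, 1972; with the theorems of J. Milnor and J. A. Wolf on solvable groups, *J. Differential Geom.*, 1968.

[27] M. C. H. Tointon, "Freiman's theorem in an arbitrary nilpotent group," *Proc. London Math. Soc.*, 2014.

[28] Ya. B. Pesin, "Characteristic Lyapunov exponents and smooth ergodic theory," *Russian Math. Surveys*, 1977.
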